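# An Exponential Lower Bound for Online Mixture Learning in Risk-Averse Stochastic MPC

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ning and You (2021) tighten the constraints of a predictive controller by a worst-case Conditional Value-at-Risk (CVaR), computed from the moments of mixture components learned online. We ask how often an arbitrary bounded disturbance sequence can exceed such a tightening, with time weighted by the learning gains. For $m$ components, risk level $\varepsilon\le 1/2$ and sufficiently small gains, we construct sequences whose exceedance frequency is at least any prescribed number below $\min\{1,2^{m-1}\varepsilon/(1-\varepsilon)\}$. The bound holds for an explicit learner that merges components, and hence for the least conservative $m$-component fit. For scalar disturbances and gains eventually at most $\varepsilon$, we prove the matching bound $O(2^m\varepsilon)$ for every learner that uses exact empirical moments. If past assignments are never revised, the frequency is at most linear in $m$, in every dimension. If CVaR is relaxed to a distributionally robust chance constraint, two components already allow frequencies arbitrarily close to one. An example turns the exceedances into closed-loop violations over transients of any prescribed length.

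## 1. Introduction

Stochastic Model Predictive Control (MPC) trades occasional constraint violations for performance. The nominal state is kept at a distance from each constraint, and this distance, the tightening, is computed from the disturbance distribution (Lorenzen et al., 2017). When only a mean and a covariance are known, a worst-case CVaR can be used instead (Van Parys et al., 2016). Mixture ambiguity sets prescribe these moments for each of several components and are less conservative (Hanasusanto et al., 2015).

Ning and You (2021) learn such a mixture online, with the bounded-memory inference of Gomes et al. (2008). They prove recursive feasibility and convergence under arbitrarily time-varying disturbance distributions. Their evidence on violations under such variation is a simulation, which gives a frequency of 7.2% at a risk level of 15%. A natural improvement would be a theorem that keeps the frequency near the risk level in the same generality as the feasibility result.

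Existing guarantees fall into two groups. The first assumes a fixed distribution. It includes Chebyshev inequalities with estimated moments (Saw et al., 1984), adaptive moment-based MPC (Stamouli et al., 2022), and distributionally robust optimization with online clustering (Wang & Stellato, 2025). The second group feeds observed violations or losses back into the decision rule (Korda et al., 2014; Gibbs & Candès, 2021; Shi & Jones, 2025; Chen et al., 2026). Neither covers a tightening that is simply refitted to a drifting sequence.

The closest mathematical results concern streaming data. Determinant potentials limit how often a point can have high leverage relative to its predecessors (Lai & Wei, 1982; Cohen et al., 2016). Bhattacharjee and Moshkovitz (2021) study sequences in which each point is far from a clustering of the earlier ones. For $k$-means on a bounded grid, Cohen-Addad et al. (2023) bound the sum of online sensitivities linearly in the number of clusters, up to logarithms. These results suggest a frequency of order $m\varepsilon$ for $m$ components. We show that it can be exponentially larger.

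The contributions are the following, each for sufficiently small learning gains:

- A lower bound $\min\{1,2^{m-1}\varepsilon/(1-\varepsilon)\}$ on the gain-weighted exceedance frequency, in the worst case over sequences and learners, in every dimension;
- A matching upper bound $O(2^m\varepsilon)$ for scalar disturbances;
- An upper bound linear in $m$ for learners that never revise an assignment, which identifies revision as the cause of the exponential growth;
- A two-component example in which the chance-constrained variant has no nontrivial guarantee.

The lower bounds limit what can be guaranteed from the ambiguity set and its fit to the data. We do not determine which components a particular variational algorithm would select on our sequences.

Section 2 gives the setup. Sections 3 and 4 state the lower and upper bounds, and Section 5 gives examples. Proofs are in the appendices.

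*Notation:* We write $x^+=\max\{x,0\}$, $\delta_w$ for the point mass at $w$, $[x]_i$ for the $i$-th entry of $x$, and $\bullet$ for the Frobenius inner product. Quadratic functions have degree at most two.

## 2. Problem setup and preliminaries

Consider the system $x_{k+1}=Ax_k+Bu_k+w_k$, $k\ge1$, and one state constraint $a^Tx\le h$ with $a\neq0$ and risk level $\varepsilon\in(0,1/2]$.

**Assumption 1.** The disturbances form an arbitrary sequence in a polytope $\mathbb W=\{\xi\in\mathbb R^n: E\xi\le f\}$, which is described by $n_f$ inequalities and has the origin in its interior.

Historical data give a finitely supported distribution $\nu_0$ on $\mathbb W$. New data enter through

$$\nu_k=(1-\alpha_k)\nu_{k-1}+\alpha_k\delta_{w_k}.$$

**Assumption 2.** The gains satisfy $0<\alpha_k<1$, $\sum_k\alpha_k=\infty$, and $\alpha_k\le\varepsilon$ for all large $k$.

Put $\bar\alpha=\limsup\alpha_k$ and $\Omega_k=\prod_{i\le k}(1-\alpha_i)^{-1}$. Then $\Omega_k-\Omega_{k-1}=\alpha_k\Omega_k$ and

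$$\Omega_k\nu_k=\nu_0+\sum_{i\le k}\alpha_i\Omega_i\delta_{w_i}.\tag{1}$$

**Definition 1** (*Learner*). Before each time $k$, an $m$-component learner chooses a decomposition $\nu_{k-1}=\sum_{j=1}^m\nu_{k-1,j}$ into nonnegative measures, some of which may be zero.

- It is *merging* if each observation belongs to a single component, and observations that share a component continue to do so.
- It is *non-revising* if $\nu_{k,j}=(1-\alpha_k)\nu_{k-1,j}+\alpha_k\pi_{k,j}\delta_{w_k}$ for some probability vectors $\pi_k$.

The ambiguity set $\mathcal D_k$ consists of the mixtures $\sum_j\gamma_j\mathbb Q_j$, where $\gamma_j$ is the mass of $\nu_{k-1,j}$. Each $\mathbb Q_j$ is supported on $\mathbb W$, has the mean of $\nu_{k-1,j}/\gamma_j$, and has at most its covariance. This is the set (17)–(18) of Ning and You (2021), with exact empirical moments.

Their Theorem 1 and Appendix B express the worst-case CVaR of $a^T\xi$ over this set as

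$$\eta_k=\inf\Big\{t+\frac1\varepsilon\sum_{j}\int q_j\,d\nu_{k-1,j}\Big\}.\tag{2}$$

The infimum is over $t\in\mathbb R$ and convex quadratics $q_j$ with $q_j(\xi)\ge(a^T\xi-t)^+$ on $\mathbb W$. We take (2) as the definition of the tightening. When the tightened constraint $a^T(Ax_k+Bu_k)\le h-\eta_k$ is active, the next state violates its constraint exactly when $a^Tw_k>\eta_k$.

**Definition 2** (*Exceedance frequency*). Time $k$ is an *exceedance* if $a^Tw_k>\eta_k$. For $\delta\ge0$, let

$$F_T(\delta)=\frac{\sum_{k\le T}\alpha_k\mathbf 1\{a^Tw_k>\eta_k+\delta\}}{\sum_{k\le T}\alpha_k}.$$

For a constant gain, which gives exponential forgetting, $F_T$ is the ordinary frequency. For $\alpha_k=1/(k+k_0)$, which weights all observations equally, it is the logarithmic frequency.

## 3. Lower bounds on the exceedance frequency

### 3.1. Distributionally robust CVaR constraints

**Theorem 1** (*Exponential lower bound*). Let $m\ge1$ and

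$$0<\rho<\min\Big\{1,\ \frac{2^{m-1}\varepsilon}{1-\varepsilon}\Big\}.$$

There are $\delta,\alpha^*>0$, depending only on $m,\varepsilon,\rho,a,\mathbb W$, with the following property. For every $\nu_0$ and all gains satisfying Assumption 2 with $\bar\alpha\le\alpha^*$, there exist a sequence in $\mathbb W$ and a merging $m$-component learner such that

$$\liminf_{T\to\infty}F_T(\delta)\ge\rho .$$

The proof is in Appendix A. To keep exceeding a one-component tightening, the data must spread at a certain rate, which bounded data can sustain for only part of the time. An extra component reduces this rate. After the disturbance jumps by $D$, all old data can be merged into one component. If their variance is $\sigma^2$, they contribute only $O(\sigma^2/D)$ to the sum in (2), so the other components can start again at that finer scale. Each extra component halves the required rate.

**Remark 1.** The conclusion also holds for every learner whose tightening is no larger on this sequence. This includes the learner that minimizes (2) over all $m$-component decompositions, and any learner that refines the constructed decomposition. The proof also tolerates $o(1)$ errors in the masses and unnormalized moments, such as those caused by a fixed prior when $\alpha_k=1/(k+k_0)$.

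### 3.2. Distributionally robust chance constraints

One could try to reduce conservatism by using

$$\eta_k^{\rm cc}=\inf\Big\{\eta:\ \sup_{\mathbb Q\in\mathcal D_k}\mathbb Q(a^T\xi>\eta)\le\varepsilon\Big\}.$$

With one component and no support constraint, this equals the worst-case CVaR (Zymler et al., 2013). With two components it behaves very differently.

**Proposition 1.** If $\eta_k$ is replaced by $\eta_k^{\rm cc}$, the conclusion of Theorem 1 holds with $m=2$ for every $\varepsilon\in(0,1/2]$ and every $\rho\in(0,1)$.

The proof is in Appendix B.

## 4. Upper bounds on the exceedance frequency

The next theorem shows that the base 2 in Theorem 1 is sharp in dimension one. The learner may choose an unrelated decomposition at every step.

**Theorem 2** (*Matching upper bound*). Let $n=1$. Under Assumptions 1 and 2, every $m$-component learner satisfies

$$\limsup_{T\to\infty}F_T(0)\le 2^{m+14}\varepsilon .$$

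The proof is in Appendix C. The theorem applies to a system of any dimension if the mixture is fitted to the scalar $a^Tw_k$, with support $a^T\mathbb W$.

For $n=1$ and $\alpha_k\to0$, the worst-case frequency is therefore $\Theta(\min\{1,2^m\varepsilon\})$, with absolute constants. The number of components at which every nontrivial guarantee is lost is $\log_2(1/\varepsilon)+O(1)$.

**Theorem 3** (*Non-revising learners*). Under Assumptions 1 and 2, in any dimension, every non-revising $m$-component learner satisfies

$$\limsup_{T\to\infty}F_T(0)\le m(n+1+n_f)\,\frac{\varepsilon+\bar\alpha}{1-\bar\alpha}.$$

The proof, in Appendix D, adapts the standard determinant argument (Lai & Wei, 1982; Cohen et al., 2016).

## 5. Examples

### 5.1. Commonly used risk levels

Table 1 evaluates Theorem 1. The first two rows use the risk levels of Ning and You (2021). These are worst-case values, and the constants $\delta$ and $\alpha^*$ in the construction can be very small.

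**Table 1.** The bound $\min\{1,2^{m-1}\varepsilon/(1-\varepsilon)\}$, in percent.

| $\varepsilon$ | $m=1$ | $m=2$ | $m=3$ | $m=4$ | $m=5$ | $m=6$ |
|---|---|---|---|---|---|---|
| 0.20 | 25 | 50 | 100 | 100 | 100 | 100 |
| 0.15 | 17.6 | 35.3 | 70.6 | 100 | 100 | 100 |
| 0.05 | 5.3 | 10.5 | 21.1 | 42.1 | 84.2 | 100 |

### 5.2. Closed-loop violations under the safe update scheme

We recall the controller of Ning and You (2021). Let $K$ and $P$ be the LQR gain and Riccati matrix for weights $Q,R$, and let $\Phi=A+BK$. With an applied tightening $\hat\eta_k$, the controller minimizes $\sum_{l<N}c_l^T(R+B^TPB)c_l$ subject to $z_0=x_k$ and, for $0\le l<N$,

$$z_{l+1}=\Phi z_l+Bc_l,\qquad a^Tz_{l+1}\le h-\hat\eta_k-\sum_{i=1}^l\max_{\xi\in\mathbb W}a^T\Phi^i\xi,$$

$$Kz_l+c_l\in\mathbb U\ominus K\bigoplus_{i=0}^{l-1}\Phi^i\mathbb W .$$

Here $\mathbb U$ is the input set, and $\oplus,\ominus$ are the Minkowski sum and Pontryagin difference. The state $z_N$ must lie in the maximal robust invariant set of $z\mapsto\Phi z+\Phi^Nw$ within the step-$N$ constraints. The applied input is $Kx_k+c_0$.

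The safe update starts from $\hat\eta_1=\eta_1$. It sets $\hat\eta_k=\eta_k$ if the shifted previous solution is feasible for $\eta_k$, and $\hat\eta_k=\hat\eta_{k-1}$ otherwise. The authors assume that the terminal set is nonempty for the robust tightening $\max_{\mathbb W}a^T\xi$. Their Appendix D shows that the shifted solution is always feasible for $\hat\eta_{k-1}$.

At a step where the update is accepted, every state violation is an exceedance, so the bounds of Section 4 apply to those violations. In the following example every exceedance is a violation.

**Proposition 2.** Given $T\ge1$, take

$$A=\begin{pmatrix}0&1\\0&1/2\end{pmatrix},\quad B=Q=R=I,\quad \mathbb W=[-1,1]^2,\quad a=(1,0)^T,\quad h=3,$$

with $N=T+3$, $x_1=(0,2^N)^T$ and $\mathbb U=\{u:|[u]_1|\le2^N+2,\ |[u]_2|\le2\}$. The terminal set assumption holds and the controller is always feasible. For every learner and every sequence in $\mathbb W$,

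$$a^Tx_{k+1}-h\ \ge\ a^Tw_k-\eta_k,\qquad k=1,\dots,T.$$

The proof is in Appendix E. The example depends on $T$ because the controller converges to the LQR law, so learning affects only its transient.

## 6. Conclusions

Fitting mixture components exactly to past data does not keep the exceedance frequency near the risk level. For small gains, the worst-case frequency is at least of order $\min\{1,2^m\varepsilon\}$, and this order is sharp for scalar disturbances. A guarantee linear in $m$ is available if past assignments are frozen. We have not determined the best constant, nor whether a polytopic support in dimension $n\ge2$ permits growth faster than $2^m$.

## Appendix A. Proof of Theorem 1

**Proof.** We construct a scalar path in continuous time and then sample it. Put $\kappa=\sqrt{(1-\varepsilon)/\varepsilon}\ge1$.

For $c<t$, the parabola $(x-c)^2/(4(t-c))$ majorizes $(x-t)^+$ on $\mathbb R$. Optimizing over $c$ gives the bound of Scarf (1958). For a path $y$ and an interval $C$, it reads

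$$S(C,t):=\inf_{c<t}\int_C\frac{(y-c)^2}{4(t-c)}\,du=\frac12\int_C(y-t)\,du+\frac12\Big(|C|\int_C(y-t)^2du\Big)^{1/2}.\tag{A.1}$$

This quantity is nonnegative and increases with $C$.

An *$m$-schedule* is a family of cuts. A cut at time $\tau$ is present during some interval $(\tau,\tau']$, and at most $m-1$ cuts are present at once. The cuts present at time $s$ divide $(0,s]$ into right-closed intervals $C_j$. The *margin* at $s$ with threshold $t$ is

$$\varepsilon s\,(y(s)-t)-\sum_jS(C_j,t).$$

The margin is unchanged by a common translation of $y$ and $t$. It scales linearly with amplitude and with time.

For $L>1$ and $V\ge1$, an *$(m,L,V)$-ramp* consists of a function $g$ of bounded variation on $(1,L]$, an $m$-schedule with cuts in $[1,L)$, and a number $c\ge0$. We require the following of every path $y$ with $y=g$ on $(1,L]$ and $\int_0^1y^2\le1$:

- **(R1)** At every $s\in(1,L]$, the margin is at least $1$ for some threshold $t\ge0$.
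- **(R2)** $\int_0^L(y-c)^2\le V$.

*Step 1: one component.* Let $\Lambda>\kappa^2$ and $\beta=(\Lambda-1)/2$. If $U$ is uniform on $(0,1)$, then $U^\beta$ has mean $\mu=1/(\beta+1)$ and standard deviation $\sigma=(1-\mu)/\sqrt\Lambda$. Hence $\theta:=1-\mu-\kappa\sigma>0$. Put

$$c_*=\mu-\sigma/\kappa,\qquad t_*=\mu+\sigma(\kappa-1/\kappa)/2\ge\mu .$$

Since $\varepsilon=1/(1+\kappa^2)$,

$$\frac{\mathbb E(U^\beta-c_*)^2}{4(t_*-c_*)}=\frac{\sigma}{2\kappa}=\varepsilon(1-t_*-\theta).$$

Take $g(u)=D(u^\beta-\mu)$ with $D\ge1$. At time $s$, use $t=D(t_*s^\beta-\mu)\ge0$ and the parabola centered at $c_s=D(c_*s^\beta-\mu)$. If $y$ followed the formula for $g$ on all of $(0,s]$, this parabola would give the margin $\varepsilon\theta Ds^{1+\beta}$.

Because $\int_0^1g=0$, we have $\int_0^1(g-c_s)^2\ge c_s^2$, whereas $\int_0^1(y-c_s)^2\le(1+|c_s|)^2$. The actual initial segment therefore lowers the margin by at most

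$$\frac{1+2|c_s|}{4(t-c_s)}\le\frac{3+2|c_*|}{4(t_*-c_*)}.$$

Thus (R1) holds for a large $D$ independent of $L$. With $c=0$, we obtain a $(1,L,1+D^2L^\Lambda)$-ramp for every $L>1$.

*Step 2: adding a component.* We claim that an $(m,L,V)$-ramp yields an $\big(m+1,L^I,4\sqrt V(11\sqrt V)^I\big)$-ramp for every integer $I\ge1$.

Extend $g$ by zero to $(0,1]$. By (R2), $c\le\sqrt V$ and $\int_1^L(g-c)^2\le V$. Define

$$V_i=4\sqrt V(11\sqrt V)^i,\qquad D_i=\big(V_i\sqrt V/L^i\big)^{1/2},\qquad\lambda_i=D_i/\sqrt V.$$

Let $c_0=0$ and $c_{i+1}=c_i+D_i+\lambda_ic$, so that $0\le c_{i+1}-c_i\le2D_i$. For $0\le i<I$, put

$$y(u)=c_i+D_i+\lambda_i\,g(u/L^i),\qquad u\in(L^i,L^{i+1}].$$

If $\int_0^1y^2\le1$, then $\int_0^{L^i}(y-c_i)^2\le V_i$ for all $i\le I$. This follows by induction from

$$\int_0^{L^{i+1}}(y-c_{i+1})^2\le2V_i+8L^iD_i^2+\lambda_i^2L^iV=2V_i+9V_i\sqrt V\le V_{i+1}.$$

In particular, (R2) holds with the number $c_I$.

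For $s\in(L^i,L^{i+1}]$, use a cut at $L^i$ together with the rescaled cuts of the given ramp. Take $t=c_i+D_i+\lambda_it'$, where $t'\ge0$ is the threshold of that ramp at time $s/L^i$.

The intervals to the right of $L^i$ are subsets of distinct rescaled intervals of the given ramp. They leave a margin of at least $\lambda_iL^i=V_i/D_i$. The parabola centered at $c_i$ gives $S((0,L^i],t)\le V_i/(4D_i)$. The total margin is therefore at least

$$\frac{3V_i}{4D_i}=\frac34\big(V_iL^i/\sqrt V\big)^{1/2}\ge\frac32,$$

which proves the claim.

It follows that for every $\Lambda>\kappa^2/2^{m-1}$ there are $(m,L,L^\Lambda)$-ramps with $L$ arbitrarily large. For $m=1$, use Step 1 with a slightly smaller exponent. To pass from $m$ to $m+1$, choose $\Lambda'\in(\kappa^2/2^{m-1},2\Lambda)$ and an $(m,L,L^{\Lambda'})$-ramp with $11L^{\Lambda'/2}<L^\Lambda$. Then take $I$ large.

*Step 3: a bounded path.* Choose $\Lambda$ with $\max\{1,\kappa^2/2^{m-1}\}<\Lambda<1/\rho$, and an $(m,L,V)$-ramp with $V=L^\Lambda$. For $0\le i<I$, put

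$$y(u)=\begin{cases}ic+g(u/V^i),&V^i<u\le LV^i,\\(i+1)c,&LV^i<u\le V^{i+1}.\end{cases}$$

Let $Z=\max\{1,\sup y^2\}$, which is $O(I^2)$, and let $\Gamma=ZV^I$. Set $y=0$ on $(V^I,\Gamma]$ and extend $y$ to $(0,\infty)$ by $y(\Gamma u)=y(u)$.

Since $y=0$ on $(1/Z,1]$, we have $\int_0^1y^2\le1$. Repeated use of (R2) gives $\int_0^{V^i}(y-ic)^2\le V^i$. After rescaling, (R1) therefore applies on each interval of

$$\mathcal A=\bigcup_{l\ge0}\ \bigcup_{0\le i<I}(\Gamma^lV^i,\ \Gamma^lLV^i].$$

Use the rescaled schedule on these intervals and no cuts elsewhere. At $s\in\mathcal A$ the margin is at least $s/L$. Hence, for some $t\in[0,\sup y]$,

$$t+\frac1{\varepsilon s}\sum_jS(C_j,t)\le y(s)-\frac1{\varepsilon L}.\tag{A.2}$$

In the variable $\log s$, the set $\mathcal A$ has density $I\log L/(I\log V+\log Z)$. This tends to $1/\Lambda$ as $I\to\infty$. Fix $I$ so that the density exceeds $\rho$.

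*Step 4: sampling.* Put $w_k=\zeta\,y(\Omega_k)\,a/\|a\|^2$, with $\zeta>0$ small enough that the whole path maps into $\mathbb W$. At time $k$, use the intervals $C_j$ of time $s=\Omega_k$. Assign observation $i<k$ to the interval containing $\Omega_i$, and assign $\nu_0$ to the first interval. A removed cut never returns, so this learner is merging.

For $p=0,1,2$, uniformly in $j$,

$$\int(a^T\xi/\zeta)^p\,d\nu_{k-1,j}=\frac1{\Omega_k}\int_{C_j}y^p\,du+O(\bar\alpha)+o(1).\tag{A.3}$$

Indeed, by (1) the left side is a normalized Riemann sum, apart from the vanishing mass of $\nu_0$. On each period $[\Gamma^l,\Gamma^{l+1}]$, the function $y^p\mathbf 1_{C_j}$ has uniformly bounded size and variation, and the mesh is $O((\bar\alpha+o(1))\Gamma^l)$. The errors sum geometrically over the periods. The omitted last cell and the normalization add $O(\alpha_k)$.

Insert the parabolas of (A.1), as functions of $a^T\xi$, into (2). This bounds $\eta_k/\zeta$ by the left side of (A.2), evaluated with the discrete moments in (A.3). That expression is uniformly continuous in $t$ and the moments on bounded sets. Thus, if $\bar\alpha$ is small,

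$$a^Tw_k>\eta_k+\delta,\qquad\delta=\zeta/(2\varepsilon L),$$

for all large $k$ with $\Omega_k\in\mathcal A$.

Finally, $\log\Omega_k-\log\Omega_{k-1}=\alpha_k(1+O(\alpha_k))$, and $\mathcal A$ has $I$ intervals per period. The weighted frequency of these times therefore differs from the density in Step 3 by $O(\bar\alpha)+o(1)$. A sufficiently small $\alpha^*$ completes the proof. □

## Appendix B. Proof of Proposition 1

**Proof.** For $c_j<\eta$ and $\mathbb Q\in\mathcal D_k$, Markov's inequality gives

$$\mathbb Q(a^T\xi>\eta)\le\sum_j\int\frac{(a^T\xi-c_j)^2}{(\eta-c_j)^2}\,d\nu_{k-1,j}.\tag{B.1}$$

Use the constants of Step 1 above, and put $e=1-\theta/2>\mu+\kappa\sigma$. Since $\mathbb E(U^\beta-c_*)^2=\varepsilon(\mu+\kappa\sigma-c_*)^2$, we have

$$\varepsilon':=\mathbb E(U^\beta-c_*)^2/(e-c_*)^2<\varepsilon .$$

Choose $L\ge8$ with $\varepsilon'+4/L<\varepsilon$, and let $\lambda=L^{-\beta-1/2}$. Put $y(u)=i+\lambda(u/L^i)^\beta$ on the stage $(L^i,L^{i+1}]$, for $0\le i<I$. Put $y=-1$ on $(L^I,\Gamma]$, where $\Gamma=(I+1)^2L^{I+1}$, and extend by $y(\Gamma u)=y(u)$.

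The numbers $V_i=\int_0^{L^i}(y-i+1)^2$ satisfy $V_0\le1/L$ and $V_{i+1}\le2V_i+3L^i$. Hence $V_i\le4L^{i-1}$.

At a time $s$ in stage $i$, cut at $L^i$. Take the centers $i-1$ and $i+\lambda c_*(s/L^i)^\beta$, and the level

$$\eta=i+\lambda e(s/L^i)^\beta\le y(s)-\lambda\theta/2 .$$

The continuous counterpart of (B.1) is then at most $4/L+\varepsilon'<\varepsilon$. The centers are bounded and the denominators are bounded away from zero. By (A.3), the strict inequality survives the sampling of Step 4 when $\bar\alpha$ is small. The stages have logarithmic density $I\log L/\log\Gamma$, which tends to one as $I\to\infty$. □

## Appendix C. Proof of Theorem 2

Rescale so that $a=1$, and let $b=\max\mathbb W$. For $x<y$ in $\mathbb W$, put

$$\ell(x,y)=\frac{y-x}{b-x}\in(0,1].$$

This function is nonincreasing in $x$.

A *certificate at $y\in\mathbb W$* is a function $\psi=\min_{j\le m}q_j/(y-t)$, where $t<y$ and each $q_j$ is a convex quadratic majorizing $(x-t)^+$ on $\mathbb W$. By (2), an exceedance at time $k$ gives a certificate $\psi_k$ at $w_k$ with

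$$\int\psi_k\,d\nu_{k-1}<\varepsilon.\tag{C.1}$$

**Lemma 1.** Let $\psi$ be a certificate at $y$, and let $x\in\mathbb W$ satisfy $\psi(x)\le1/2$. Then $x<y$, and:

(a) $\psi(z)\ge\ell(x,z)/(2\ell(x,y))$ for $z\in[y,b]$.

(b) For $u<v\le x$ in $\mathbb W$ and every $j$,

$$\frac{\max\{q_j(u),q_j(v)\}}{y-t}\ge\frac{\ell(u,v)\,(v-u)}{32\,\ell(x,y)\,(y-u)}.$$

**Proof.** From $(x-t)/(y-t)\le1/2$ we get $0<y-t\le2(y-x)$. For $z\ge y$,

$$\frac{z-t}{y-t}=1+\frac{z-y}{y-t}\ge\frac{z-x}{2(y-x)},\tag{C.2}$$

which proves (a).

For (b), let $M=\max\{q_j(u),q_j(v)\}$, $d=y-u$ and $z=\min\{b,y+d\}$. By convexity, $0\le q_j\le M$ on $[u,v]$. The extremal property of the Chebyshev polynomial $2x^2-1$, applied to $2q_j-M$, gives

$$z-t\le q_j(z)\le M\Big(\frac{2z-u-v}{v-u}\Big)^2\le\frac{16Md^2}{(v-u)^2}.$$

Also $z-x\ge\min\{b-x,d\}\ge(b-x)d/(b-u)$. Combining these inequalities with (C.2) proves (b). □

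A *chain* consists of points $x_0<\dots<x_m$ in $\mathbb W$ with weights $0<p_0\le\dots\le p_m$. Its potential is

$$\Pi=\prod_{s=1}^mG_s^{\,2^{m-s}},\qquad G_s=p_{s-1}\,\ell(x_{s-1},x_s).$$

The exponents sum to $2^m-1$, which is the source of the factor $2^m$. Put $\delta_0=1/640$.

**Lemma 2** (*Exchange*). Given a chain, let $p\in[p_m,2p_m]$. Let $\psi$ be a certificate at $y$ with $p_s\psi(x_s)\le\delta_0p$ for all $s$. Then $y>x_m$. Appending $y$ with weight $p$ and deleting a suitable one of $x_0,\dots,x_{m-1}$ at least doubles $\Pi$.

**Proof.** Scale the weights so that $p=1$. Then $\psi(x_m)\le1/2$, so $y>x_m$. Define

$$G_{m+1}=p_m\ell(x_m,y),\qquad d_s=x_s-x_{s-1},\qquad\theta_1=1,\qquad\theta_s=1+d_s/d_{s-1}\quad(s\ge2).$$

Let $H_m=G_{m+1}$ and $H_{r-1}=\sqrt{H_rG_r}$. Then $H_r^{2^{m-r}}=G_{m+1}\prod_{s=r+1}^mG_s^{2^{m-s}}$.

Append $y$ and delete $x_{r-1}$, where $1\le r\le m$. This multiplies $G_{r-1}$ by $\theta_r$ if $r\ge2$, and replaces $G_s$ by $G_{s+1}$ for $s\ge r$. Hence $\Pi$ is multiplied by

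$$\big(\theta_r^2H_r/G_r\big)^{2^{m-r}}.$$

Suppose that all these factors are less than $2$. Then, for every $r$,

$$G_r>2^{-2^{r-m}}\theta_r^2H_r,\qquad H_{r-1}>2^{-2^{r-m-1}}\theta_rH_r .$$

Iterate the second inequality and insert the result into the first. Since $2^{r-m}+\sum_{s=r+1}^m2^{s-m-1}=1$, we obtain $G_r>\frac12G_{m+1}\prod_{s=r+1}^m\theta_s$.

For $s>r$ we have $\theta_s\ge(x_s-x_{r-1})/(x_{s-1}-x_{r-1})$, and these ratios telescope. As $p_m\ge1/2$,

$$G_r>\frac{\ell(x_m,y)\,(x_m-x_{r-1})}{4d_r}.$$

Because $G_r\le d_r/(b-x_m)$, this implies $y-x_m<4d_r$. Thus $y-x_{r-1}\le5(x_m-x_{r-1})$, and

$$\frac{G_rd_r}{\ell(x_m,y)\,(y-x_{r-1})}>\frac1{20}\qquad\text{for every }r.\tag{C.3}$$

There are $m+1$ points and only $m$ quadratics. So one quadratic $q$ attains the minimum in $\psi$ at two points $x_{r-1}$ and $x_s$ with $s\ge r$. The weights are nondecreasing, so $p_{r-1}q/(y-t)\le\delta_0$ at both points. By convexity this also holds at $x_r$.

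Apply Lemma 1(b) with $u=x_{r-1}$, $v=x_r$ and $x=x_m$. It bounds the left side of (C.3) by $32\delta_0=1/20$, a contradiction. □

**Lemma 3** (*Counting*). Consider a list of weighted points of $\mathbb W$ with nondecreasing weights. It begins with a chain of potential $\Pi_0$, followed by $M$ entries with weights in $[1,\Omega]$. The chain has weights at most $1$. Suppose that each of the $M$ entries $(y,p)$ has a certificate $\psi$ at $y$ with $p'\psi(y')\le\delta_0p$ for all earlier entries $(y',p')$. Then

$$M\le2^{m+1}(1+\log_2\Omega)-\log_2\Pi_0 .$$

**Proof.** Group the $M$ entries by the interval $[2^l,2^{l+1})$ containing their weight. There are at most $1+\log_2\Omega$ groups. By Lemma 1, the points within a group are strictly increasing.

Process the groups in order, maintaining a chain $x_0,\dots,x_m$ of earlier entries. Skip any group with at most $m$ entries. For a larger group, let $z_0,\dots,z_m$ be its first points. Let $r$ be the largest index in $\{1,\dots,m\}$ with $z_r\ge(x_{r-1}+x_r)/2$, and put $r=0$ if there is none. Replace the chain by

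$$x_0,\dots,x_{r-1},z_r,\dots,z_m .$$

The factors $G_s$ with $s<r$ are unchanged. If $r\ge1$, then $G_r$ is at worst halved.

For $s>r$, we have $z_{s-1}<z_s<(x_{s-1}+x_s)/2$, so $\ell(z_{s-1},x_s)\ge\ell(x_{s-1},x_s)/2$. Let $p$ and $\psi$ be the weight and certificate of $z_s$. By Lemma 1(a),

$$\delta_0p\ge p_s\psi(x_s)\ge\frac{G_s}{4\,\ell(z_{s-1},z_s)}.$$

The new $s$-th factor is at least $(p/2)\ell(z_{s-1},z_s)$, and hence at least $G_s$. The replacement therefore lowers $\log_2\Pi$ by at most $2^{m-1}$.

By Lemma 2, each further entry of the group raises $\log_2\Pi$ by at least one. At the end, $\Pi\le\Omega^{2^m-1}$. Hence

$$M\le(m+1+2^{m-1})(1+\log_2\Omega)+(2^m-1)\log_2\Omega-\log_2\Pi_0,$$

and the claim follows from $m\le2^{m-1}$. □

**Proof of Theorem 2.** Absorbing finitely many steps into $\nu_0$ does not change $\limsup F_T(0)$. We may therefore assume that $\alpha_k\le\varepsilon$ for all $k$. We may also assume that either $\nu_0$ has at least $m+1$ atoms or all the data take at most $m$ values.

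We thin the exceedances at random, in the spirit of online sampling (Cohen et al., 2016). Mark each exceedance time $k\le T$ independently with probability $\delta_0\alpha_k/(2\varepsilon)$, and let

$$X_k=\sum_{i<k,\ i\text{ marked}}\Omega_i\psi_k(w_i).$$

By (1) and (C.1), $\mathbb EX_k\le\delta_0\Omega_k/2$. Keep $k$ if it is marked and $X_k\le\delta_0\Omega_k$. These two events are independent. By Markov's inequality, $k$ is kept with probability at least $\alpha_k/(2560\,\varepsilon)$.

List the kept points $w_k$ with weights $\Omega_k$. Suppose first that $\nu_0$ has $m+1$ atoms, each of mass at least $\gamma>0$. Put them at the start of the list, each with weight $\delta_0\gamma$. By (1) and (C.1), each such atom $x$ satisfies $\gamma\psi_k(x)\le\Omega_k$. Lemma 3 then applies, with $\Pi_0$ independent of $T$ and of the marks.

If instead the data take at most $m$ values, each dyadic group is strictly increasing and so has at most $m$ entries.

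In both cases at most $2^{m+1}\log_2\Omega_T+O(1)$ times are kept. Since $\alpha_k\le1/2$, we have $\log_2\Omega_T\le2\sum_{k\le T}\alpha_k$. Taking expectations gives

$$\sum_{k\le T}\alpha_k\mathbf 1\{w_k>\eta_k\}\le10240\cdot2^m\varepsilon\sum_{k\le T}\alpha_k+O(1),$$

and $10240<2^{14}$. □

## Appendix D. Proof of Theorem 3

**Proof.** For $\xi\in\mathbb W$, let $\tilde\xi=(\xi^T,1)^T$. Let $M(\xi)\succeq0$ be block diagonal with blocks $\tilde\xi\tilde\xi^T$ and $\operatorname{diag}(f-E\xi)$. Its size is $d=n+1+n_f$. By convex quadratic programming duality, every convex quadratic that is nonnegative on $\mathbb W$ equals $Z\bullet M(\xi)$ for some $Z\succeq0$.

Put $M_{k,j}=\Omega_k\int M\,d\nu_{k,j}$. For a non-revising learner,

$$M_{k,j}=M_{k-1,j}+\alpha_k\Omega_k\pi_{k,j}M(w_k).$$

The ranges of these matrices are nondecreasing, so they are eventually constant. From then on, let $\Delta_k$ be the product over $j$ of their determinants on these ranges. It is positive, nondecreasing and $O(\Omega_k^{md})$.

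At an exceedance, (2) gives $t<a^Tw_k$ and matrices $Z_j\succeq0$ with

$$Z_j\bullet M_{k-1,j}<\varepsilon\Omega_k(a^Tw_k-t)\le\varepsilon\Omega_k\,Z_j\bullet M(w_k).$$

If $\pi_{k,j}>0$, the range of $M(w_k)$ lies in that of $M_{k-1,j}$. The largest eigenvalue of $M(w_k)$ relative to $M_{k-1,j}$ is then at least $1/(\varepsilon\Omega_k)$. Hence

$$\Delta_k/\Delta_{k-1}\ge\prod_j(1+\alpha_k\pi_{k,j}/\varepsilon)\ge1+\alpha_k/\varepsilon .$$

Taking logarithms gives

$$\sum_{k\le T}\frac{\alpha_k}{\varepsilon+\alpha_k}\mathbf 1\{a^Tw_k>\eta_k\}\le md\sum_{k\le T}\frac{\alpha_k}{1-\alpha_k}+O(1),$$

which proves the theorem. □

## Appendix E. Proof of Proposition 2

**Proof.** The Riccati equation gives $P=\operatorname{diag}(1,p)$ with $p\ge1$, and

$$K=-\begin{pmatrix}0&1/2\\0&p/(2+2p)\end{pmatrix},\qquad\Phi=\begin{pmatrix}0&1/2\\0&1/(2+2p)\end{pmatrix}.$$

Summing a geometric series shows that the tube terms tighten each state and input bound by at most $2/3$. By (2), $|\eta_k|\le1$.

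The box $\|z\|_\infty\le1$ is robustly invariant and satisfies the step-$N$ constraints for every tightening at most $1$. It therefore lies in every terminal set. The nominal inputs $(-[z_l]_2,0)^T$ are admissible and steer $x_1$ to $z_N=(0,1)^T$. This proves initial feasibility, and recursive feasibility follows.

Decreasing the tightening enlarges all the constraint sets. An update can thus be rejected only if $\eta_k>\hat\eta_{k-1}$. In either case, $\hat\eta_k\le\eta_k$.

The input bound gives $[x_{k+1}]_2\ge[x_k]_2/2-3$, so $[x_k]_2\ge10$ for $k\le T$. The first state constraint reads

$$[x_k]_2/2+[c_0]_1\le3-\hat\eta_k,$$

and it forces $[c_0]_1<0$.

The first columns of $K$ and $\Phi$ vanish. So $[c_0]_1$ enters only this constraint, the bound on $[u_k]_1=-[x_k]_2/2+[c_0]_1<0$, and the cost term $2[c_0]_1^2$. If the state constraint had slack, a small increase in $[c_0]_1$ would preserve feasibility and reduce the cost. The constraint is therefore active, and

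$$a^Tx_{k+1}-h=a^Tw_k-\hat\eta_k\ge a^Tw_k-\eta_k.\qquad\square$$
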